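\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\eco}{e-conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ramp}{\overline{\R}}
\newcommand{\ci}{\langle}
\newcommand{\cd}{\rangle}
\newcommand{\sd}{\overset{*}{-}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On exact formulas for $c$-subdifferentials: necessary and sufficient optimality conditions for evenly convex DC problems}
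\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an exact formula for the $\eps$-$c$-subdifferential of a difference $f-g$, for which Fajardo and Vidal obtained an upper estimate. The formula holds for all proper $f$ if and only if $g$ is evenly convex. It shows that their necessary conditions for global optimality and $\eps$-optimality are also sufficient, and we correct an example stating the contrary. A sum rule without qualification conditions extends the formula and the optimality conditions to problems with an evenly convex constraint set. We also answer two questions of the same authors, on $\eps$-directional derivatives and on local optimality. In particular, when $f$ is convex with evenly convex domain, the $c$-subdifferential version of the Bomze--Lemar\'echal criterion characterizes local minimizers in a Banach space exactly when the space is reflexive.
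\end{abstract}

\noindent\textbf{AMS classification.} 52A20, 26B25, 90C26, 90C46, 46B10.

\section{Introduction}\label{sec:1}

A DC problem consists in minimizing the difference $f-g$ of two convex functions. Although such a problem is not convex, its global solutions can be recognized by comparing the approximate subdifferentials of $f$ and $g$. For proper convex lower semicontinuous functions, Hiriart-Urruty \cite{HU1989} proved that a point $a$ at which both are finite is a global minimizer if and only if
\begin{equation}\label{eq:HU}
\partial_\lambda g(a)\subseteq\partial_\lambda f(a),\quad\text{for all }\lambda\ge0.
\end{equation}
Mart\'inez-Legaz and Seeger \cite{MLS1992} derived this criterion from the identity
\begin{equation}\label{eq:MLS}
\partial_\eps(f-g)(a)=\bigcap_{\lambda\ge0}\bigl\{\partial_{\eps+\lambda}f(a)\sd\partial_\lambda g(a)\bigr\},
\end{equation}
where $\sd$ is the star-difference, and observed that only the assumptions on $g$ matter.

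These results have been developed in several directions. Local minimizers in $\R^n$ are characterized in \cite{BL2010}, global conditions based on affine support sets appear in \cite{D2020}, and \cite{CLP2022} treats DC constraints. Criteria like \eqref{eq:HU} are also known in abstract convexity; see \cite{FML1998} and, for a recent version with a real-valued coupling, \cite[Prop.~3.2]{OLP2025}. The comparison of elementary minorants behind such criteria will be our starting point too.

Both \eqref{eq:HU} and \eqref{eq:MLS} break down when $g$ is only \emph{evenly convex}, which means that its epigraph is an intersection of open half-spaces \cite{F1952,RVP2011}. This class contains the indicator functions of the solution sets of systems with strict linear inequalities. Its duality theory is the $c$-conjugation of \cite{MLVP2011}, whose coupling takes the value $+\infty$. The associated approximate subdifferential $\partial_{c,\eps}$ was introduced in \cite{FVR2012}, and calculus rules for it were obtained under regularity conditions in \cite{FVR2012,FGV2021}.

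The work closest to ours is that of Fajardo and Vidal. They showed in \cite[Th.~5.4]{FV} that, for evenly convex $g$,
\begin{equation}\label{eq:FV}
\partial_{c,\eps}(f-g)(a)\subseteq R_\eps(a):=\bigcap_{\lambda\ge0}\bigl\{\partial_{c,\eps+\lambda}f(a)\sd\partial_{c,\lambda}g(a)\bigr\}.
\end{equation}
They deduced that the $c$-subdifferential version of \eqref{eq:HU} is necessary for optimality, and gave an example intended to show that it is not sufficient. They left open a formula for the $\eps$-directional derivative and a counterpart of the local criterion in \cite{BL2010}. Their related paper \cite{FVdual} computes the $c$-conjugate of $f-g$ when $\dom f\subseteq\dom g$, and uses it to study duality.

Our main result, Theorem \ref{th:main}, replaces \eqref{eq:FV} by the equality
\[
\partial_{c,\eps}(f-g)(a)=\{x^*:(x^*,0,0)\in R_\eps(a)\}\times V_f,
\]
where $V_f$ is the set of strict linear inequalities valid on $\dom f$. No inclusion between the domains is assumed, and even convexity of $g$ is necessary as well as sufficient. It follows that the optimality conditions of \cite{FV} are in fact characterizations.

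The paper is organized as follows. Section \ref{sec:2} collects notation and known results. Section \ref{sec:3} computes $R_\eps(a)$ for arbitrary proper functions and proves the main theorem. Section \ref{sec:4} extends the formula to $f+h-g$, with no qualification condition, and settles the question on directional derivatives. Sections \ref{sec:5} and \ref{sec:6} deal with global and local optimality, respectively, and Section \ref{sec:7} contains the conclusions.

\section{Preliminaries}\label{sec:2}

Let $X$ be a nontrivial real separated locally convex space. Its dual $X^*$ carries the topology $\sigma(X^*,X)$, and $W:=X^*\times X^*\times\R$. The indicator function of a set $C$ is $\delta_C$, and lsc means lower semicontinuous. A function $f:X\to\Ramp$ is \emph{proper} if it never equals $-\infty$ and $\dom f=\{x:f(x)<+\infty\}$ is nonempty. For differences of proper functions we adopt the convention $(+\infty)-(+\infty)=+\infty$. Thus $\dom(f-g)=\dom f$, and $f-g=-\infty$ on $\dom f\setminus\dom g$.

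\begin{definition}[\cite{F1952,DML2002}]\label{def:eco}
A subset of a locally convex space is \emph{evenly convex}, or \emph{e-convex}, if it is the intersection of a possibly empty family of open half-spaces. A function is e-convex if its epigraph is.
\end{definition}

Closed convex sets and open convex sets are e-convex. We write $\eco C$ for the smallest e-convex set containing $C$. Looking at one half-space at a time, we see that every e-convex set $C$ satisfies
\begin{equation}\label{eq:segment}
z\in C,\quad y\in\cl C,\quad 0\le t<1\quad\Longrightarrow\quad(1-t)z+ty\in C.
\end{equation}
For $D\subseteq X$ and $A\subseteq X^*\times\R$, put
\begin{align*}
V(D)&:=\{(u^*,\alpha)\in X^*\times\R:\ci x,u^*\cd<\alpha\text{ for all }x\in D\},\\
\Sigma(A)&:=\{x\in X:\ci x,u^*\cd<\alpha\text{ for all }(u^*,\alpha)\in A\}.
\end{align*}
We abbreviate $V_f:=V(\dom f)$ and $E_f:=\Sigma(V_f)=\eco(\dom f)$. Note that $(0,\beta)\in V_f$ for all $\beta>0$. The coupling $c:X\times W\to\Ramp$ of \cite{MLVP2011} is
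\[
c(x,(x^*,u^*,\alpha)):=\begin{cases}\ci x,x^*\cd,&\text{if }\ci x,u^*\cd<\alpha,\\+\infty,&\text{otherwise.}\end{cases}
\]

\begin{definition}[{\cite[Def.~4]{FVR2012}}]
Let $f:X\to\Ramp$ be finite at $a$ and let $\eps\ge0$. The \emph{$\eps$-$c$-subdifferential} $\partial_{c,\eps}f(a)$ consists of those $w=(x^*,u^*,\alpha)\in W$ with $\ci a,u^*\cd<\alpha$ and
\[
f(x)-f(a)\ge c(x,w)-c(a,w)-\eps,\quad\text{for all }x\in X.
\]
It is empty, by definition, if $f(a)\notin\R$.
\end{definition}

Let $\partial_\eps$ denote the Fenchel $\eps$-subdifferential. Testing the definition on $\dom f$ gives the known decomposition (see \cite{MLVP2011,FV})
\begin{equation}\label{eq:product}
\partial_{c,\eps}f(a)=\partial_\eps f(a)\times V_f.
\end{equation}
Both sides are empty if $f$ takes the value $-\infty$.

Affine minorants are always understood to be continuous, and their supremum is the Fenchel biconjugate $f^{**}$. If $f$ is proper and $a\in\dom f$, the affine minorants of $f$ are exactly the functions $f(a)-\lambda+\ci\cdot-a,x^*\cd$ with $\lambda\ge0$ and $x^*\in\partial_\lambda f(a)$. Hence
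\begin{equation}\label{eq:biconj}
f^{**}(x)-f(a)=\sup\{\ci x-a,x^*\cd-\lambda:\lambda\ge0,\ x^*\in\partial_\lambda f(a)\}.
\end{equation}

The representation in part ii) of the next lemma goes back to \cite{RVP2011,MLVP2011}. We prove it in the form that we need.

\begin{lemma}\label{lem:structure}
Let $f:X\to\Ramp$ be proper. Then:
\begin{enumerate}
\item[i)] If $f$ has an affine minorant, $\dom f^{**}\subseteq\cl E_f$.
\item[ii)] $f$ is e-convex if and only if it has an affine minorant and $f=f^{**}+\delta_{E_f}$.
\item[iii)] If $f$ is e-convex, $a\in\dom f$, $y\in\dom f^{**}$ and $0\le t<1$, then
\[
f((1-t)a+ty)\le(1-t)f(a)+tf^{**}(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) The function $f^{**}+\delta_{\cl E_f}$ is a proper convex lsc minorant of $f$. By the Fenchel--Moreau theorem it does not exceed $f^{**}$.

ii) If the representation holds, $\epi f=\epi f^{**}\cap(E_f\times\R)$ is e-convex. Conversely, let $f$ be e-convex, and take $x\in E_f$ and a real number $r<f(x)$. There is $(y^*,s)\in X^*\times\R$ with
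\[
\ci y-x,y^*\cd+s(\rho-r)<0,\quad\text{for all }(y,\rho)\in\epi f.
\]
Letting $\rho\to+\infty$ gives $s\le0$. If $s=0$, then $(y^*,\ci x,y^*\cd)\in V_f$, which contradicts $x\in E_f$. So $s<0$, and $r+\ci\cdot-x,y^*\cd/|s|$ is an affine minorant of $f$ with value $r$ at $x$. Thus $f=f^{**}$ on $E_f$, while $f=+\infty$ outside $E_f$.

iii) By i) and \eqref{eq:segment}, the point $(1-t)a+ty$ lies in $E_f$. Now use ii) and the convexity of $f^{**}$.
\end{proof}

In particular, a proper e-convex function $f$ satisfies $f(a)=f^{**}(a)$ and $\partial_\lambda f(a)=\partial_\lambda f^{**}(a)$ at every $a\in\dom f$, and this set is nonempty for $\lambda>0$.

We end the section with two classical sum rules. For $a\in\dom f\cap\dom h$ and $\lambda\ge0$, write
\begin{equation}\label{eq:S}
S_\lambda:=\bigcup_{\sigma\in[0,\lambda]}\bigl(\partial_\sigma f(a)+\partial_{\lambda-\sigma}h(a)\bigr).
\end{equation}

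\begin{theorem}[{\cite{HUP1993}, \cite[Th.~2.8.7, Cor.~2.6.7]{Z2002}}]\label{th:classical}
Let $f,h$ be proper convex functions and $a\in\dom f\cap\dom h$.
\begin{enumerate}
\item[i)] If $h$ is continuous at $a$, then $\partial_\lambda(f+h)(a)=S_\lambda$ for all $\lambda\ge0$.
\item[ii)] If $f$ and $h$ are lsc, then $\partial_\lambda(f+h)(a)=\cl S_\lambda$ for all $\lambda>0$.
\end{enumerate}
\end{theorem}

\section{The $c$-subdifferential of a difference}\label{sec:3}

\begin{definition}[\cite{HU1986}]
The \emph{star-difference} of two subsets $A,B$ of a vector space is $A\sd B:=\{w:w+B\subseteq A\}$.
\end{definition}

\begin{remark}\label{rem:positive}
We apply this definition also when $B=\emptyset$, so that $A\sd\emptyset$ is the whole space; in \cite{FV} it is set equal to $A$. For $a\in\dom f\cap\dom g$ and e-convex $g$, this concerns only the index $\lambda=0$ in the definition \eqref{eq:FV} of $R_\eps(a)$. With our convention that index can be omitted, because $\partial_{c,0}g(a)\subseteq\partial_{c,\lambda}g(a)$ and $\partial_{c,\eps}f(a)=\bigcap_{\lambda>0}\partial_{c,\eps+\lambda}f(a)$.
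\end{remark}

We first compute $R_\eps(a)$ without any convexity assumption. Its first factor is the one predicted by \eqref{eq:MLS}. The second factor records the position of $\dom f$ relative to $E_g$.

\begin{proposition}\label{prop:R}
Let $f,g:X\to\Ramp$ be proper, $a\in\dom f\cap\dom g$ and $\eps\ge0$. If $g$ has no affine minorant, then $R_\eps(a)=W$. Otherwise,
\[
R_\eps(a)=\partial_{\eps+\gamma}(f-g^{**})(a)\times Q,
\]
where $\gamma:=g(a)-g^{**}(a)$ and
\[
Q:=\{(u^*,\alpha):\ci x,u^*\cd\le\alpha\text{ for all }x\in\dom f\}\cap V(\dom f\setminus E_g).
\]
\end{proposition}

\begin{proof}
In the first case all the sets $\partial_{c,\lambda}g(a)$ are empty. In the second, $\partial_\lambda g(a)\ne\emptyset$ for some $\lambda$. Since also $V_g\neq\emptyset$, \eqref{eq:product} shows that $(x^*,u^*,\alpha)\in R_\eps(a)$ if and only if
\begin{align}
x^*+\partial_\lambda g(a)&\subseteq\partial_{\eps+\lambda}f(a),\quad\text{for all }\lambda\ge0,\label{eq:first}\\
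(u^*,\alpha)+V_g&\subseteq V_f.\label{eq:second}
\end{align}
Condition \eqref{eq:first} says that
\[
f(x)-f(a)-\ci x-a,x^*\cd+\eps\ge\ci x-a,y^*\cd-\lambda
\]
for all $x\in\dom f$, $\lambda\ge0$ and $y^*\in\partial_\lambda g(a)$. By \eqref{eq:biconj}, the supremum of the right-hand side over $\lambda$ and $y^*$ is $g^{**}(x)-g^{**}(a)-\gamma$. So \eqref{eq:first} is equivalent to $x^*\in\partial_{\eps+\gamma}(f-g^{**})(a)$. If no $x^*$ satisfies it, we are done. Otherwise $\dom f\subseteq\dom g^{**}\subseteq\cl E_g$ by Lemma \ref{lem:structure} i), and it remains to show that \eqref{eq:second} is then equivalent to $(u^*,\alpha)\in Q$.

Assume \eqref{eq:second}. Using $(0,\beta)\in V_g$ with $\beta\downarrow0$, we get $\ci x,u^*\cd\le\alpha$ on $\dom f$. For $x\in\dom f\setminus E_g$, choose $(v^*,\beta)\in V_g$ with $\ci x,v^*\cd\ge\beta$. Since $\ci x,u^*+v^*\cd<\alpha+\beta$, it follows that $\ci x,u^*\cd<\alpha$.

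Conversely, take $(u^*,\alpha)\in Q$, $(v^*,\beta)\in V_g$ and $x\in\dom f$. We have $\ci x,u^*\cd\le\alpha$ and, because $x\in\cl E_g$, also $\ci x,v^*\cd\le\beta$. The first inequality is strict if $x\notin E_g$, and the second is strict if $x\in E_g$. Adding them gives \eqref{eq:second}.
\end{proof}

This explains why \eqref{eq:FV} cannot be turned into an equality as it stands.

\begin{corollary}\label{cor:strict}
Let $f,g$ be proper, $a\in\dom f\cap\dom g$ and $\eps\ge0$. Then \eqref{eq:FV} holds, and it is strict unless both sides are empty. If $g$ is e-convex and $\dom f\subseteq\dom g$, then $R_\eps(a)=\cl\partial_{c,\eps}(f-g)(a)$.
\end{corollary}

\begin{proof}
Let $(x^*,u^*,\alpha)\in\partial_{c,\eps}(f-g)(a)$, so that $\dom f\subseteq\dom g$. We claim that $R_\eps(a)$ contains both this point and $(x^*,0,0)$. This is clear if $g$ has no affine minorant. Otherwise, $f-g^{**}\ge f-g$ gives $x^*\in\partial_{\eps+\gamma}(f-g^{**})(a)$, and $Q=\cl V_f$ contains $(u^*,\alpha)$ and $(0,0)$. As $(0,0)\notin V_f$, the first assertion follows. Under the additional hypotheses we have $\gamma=0$, $f-g^{**}=f-g$ and $Q=\cl V_f$. Since $\partial_\eps(f-g)(a)$ is closed, the last assertion follows from \eqref{eq:product}.
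\end{proof}

The points $(x^*,0,0)$ are never $c$-subgradients, but they are the ones that determine the $c$-subdifferential of $f-g$. This is our main result.

\begin{theorem}\label{th:main}
For a proper function $g:X\to\Ramp$, the following statements are equivalent:
\begin{enumerate}
\item[i)] $g$ is e-convex.
\item[ii)] For every proper $f$, every $a\in\dom f\cap\dom g$ and every $\eps\ge0$,
\begin{equation}\label{eq:main}
\partial_{c,\eps}(f-g)(a)=\Bigl\{x^*:(x^*,0,0)\in\bigcap_{\lambda\ge0}\bigl\{\partial_{c,\eps+\lambda}f(a)\sd\partial_{c,\lambda}g(a)\bigr\}\Bigr\}\times V_f.
\end{equation}
\item[iii)] For every proper convex lsc $f$, each $a\in\dom f\cap\dom g$ satisfying $\partial_{c,\lambda}g(a)\subseteq\partial_{c,\lambda}f(a)$ for all $\lambda\ge0$ is a global minimizer of $f-g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\dom(f-g)=\dom f$ and $V_f\ne\emptyset$, \eqref{eq:product} shows that \eqref{eq:main} is equivalent to
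\begin{equation}\label{eq:slice}
\partial_\eps(f-g)(a)=\{x^*:(x^*,0,0)\in R_\eps(a)\}.
\end{equation}

i) $\Rightarrow$ ii). By Lemma \ref{lem:structure} ii), Proposition \ref{prop:R} applies with $\gamma=0$. Moreover, $(0,0)\in Q$ if and only if $\dom f\subseteq E_g$. If this inclusion holds, then $f-g=f-g^{**}$, and \eqref{eq:slice} follows. If it fails, the right-hand side of \eqref{eq:slice} is empty. So is the left-hand side, because $f-g=-\infty$ on the nonempty set $\dom f\setminus E_g$.

ii) $\Rightarrow$ iii). The inclusions in iii) mean that $(0,0,0)\in R_0(a)$. By \eqref{eq:slice}, $0\in\partial_0(f-g)(a)$.

iii) $\Rightarrow$ i). If $\dom g$ is a singleton, $g$ is convex and lsc, hence e-convex. Otherwise, fix $y\in E_g$ and choose $a\in\dom g$ with $a\neq y$. We show that $g(y)\le g^{**}(y)$, for which we may assume $g^{**}(y)<+\infty$. Given a real number $r\ge g^{**}(y)$, define
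\[
f((1-t)a+ty):=(1-t)g(a)+tr,\quad 0\le t\le1,
\]
and $f:=+\infty$ outside the segment $[a,y]$. This function is proper, convex and lsc. Since $[a,y]\subseteq E_g$, we have $V_g\subseteq V_f$. If $x^*\in\partial_\lambda g(a)$, the affine minorant $g(a)-\lambda+\ci\cdot-a,x^*\cd$ of $g$ is at most $f$ at $a$ and at $y$, hence everywhere. As $f(a)=g(a)$, this gives $x^*\in\partial_\lambda f(a)$.

Thus the inclusions in iii) hold, and $r-g(y)\ge f(a)-g(a)=0$. Since $r$ and $y$ were arbitrary, $g=g^{**}$ on $E_g$. In particular $g^{**}\not\equiv-\infty$, so $g$ has an affine minorant. Lemma \ref{lem:structure} ii) now shows that $g$ is e-convex.
\end{proof}

Identity \eqref{eq:slice} extends \eqref{eq:MLS} to e-convex $g$. The use of $c$-subdifferentials on its right-hand side is essential.

\begin{example}
On $\R$, let $f=\delta_{[0,1]}$, $g=\delta_{(-\infty,1)}$ and $a=0$. Then $\partial_\lambda g(0)=[0,\lambda]\subseteq(-\infty,\lambda]=\partial_\lambda f(0)$. So \eqref{eq:HU} holds and the right-hand side of \eqref{eq:MLS} contains $0$, although $(f-g)(1)=-\infty$. On the other hand, $(1,1)\in V_g\setminus V_f$, and both sides of \eqref{eq:slice} are empty.
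\end{example}

\section{Further formulas for the $c$-subdifferential}\label{sec:4}

To include constraints in \eqref{eq:main} we need the $\eps$-$c$-subdifferential of a sum. The rule in \cite[Th.~11]{FVR2012} involves a qualification condition, and we look for one that needs none. The following lemma is a homogeneous form of Fenchel's polarity theorem \cite{F1952}; see \cite{GR2006} for Farkas-type results of this kind in $\R^n$.

\begin{lemma}\label{lem:farkas}
Let $A\subseteq X^*\times\R$ contain $(0,1)$ and be stable under multiplication by positive scalars. If $\Sigma(A)\ne\emptyset$, then $V(\Sigma(A))=\eco A$.
\end{lemma}

\begin{proof}
The set $V(\Sigma(A))$ is e-convex and contains $A$. For the reverse inclusion, take $(v^*,\beta)\notin\eco A$. There is $(y,s)\in X\times\R$ such that
\[
\ci y,u^*\cd-s\alpha<\theta:=\ci y,v^*\cd-s\beta,\quad\text{for all }(u^*,\alpha)\in A.
\]
Scaling $(u^*,\alpha)$ shows that $\theta\ge0$ and that $\ci y,u^*\cd\le s\alpha$ on $A$. In particular $s\ge0$.

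If $\theta=0$, the pair $(0,1)$ gives $s>0$, and we set $z=y/s$. If $\theta>0$, we pick $b\in\Sigma(A)$ and $\eta>0$ with $\theta+\eta(\ci b,v^*\cd-\beta)>0$, and set $z=(y+\eta b)/(s+\eta)$. In both cases $z\in\Sigma(A)$ and $\ci z,v^*\cd\ge\beta$, so $(v^*,\beta)\notin V(\Sigma(A))$.
\end{proof}

Given proper e-convex functions $f,h$ and $a\in\dom f\cap\dom h$, let $S_\lambda$ be as in \eqref{eq:S}. For $m=1,2,\dots$, define
\begin{equation}\label{eq:Z}
\begin{aligned}
G_m&:=\{t\,(x^*,\ci a,x^*\cd+\lambda+m):t>0,\ \lambda\ge0,\ x^*\in S_\lambda\},\\
Z&:=\bigcap_{m\ge1}\eco(V_f\cup V_h\cup G_m).
\end{aligned}
\end{equation}
By \eqref{eq:product}, these sets are built only from the approximate $c$-subdifferentials of $f$ and $h$ at $a$.

\begin{theorem}\label{th:sum}
Let $f,h$ be proper e-convex functions and $a\in\dom f\cap\dom h$. Then $V_{f+h}=Z$ and
\[
\partial_{c,\eps}(f+h)(a)=(\cl S_\eps)\times Z,\quad\text{for all }\eps>0.
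\]
\end{theorem}

\begin{proof}
Put $F=f+h$ and $\widetilde F=f^{**}+h^{**}$, so that $\widetilde F\le F$ with equality at $a$. Let $\ell$ be an affine minorant of $F$ and $y\in\dom\widetilde F$. Applying Lemma \ref{lem:structure} iii) to $f$ and to $h$,
\[
\ell((1-t)a+ty)\le(1-t)F(a)+t\widetilde F(y),\quad0\le t<1.
\]
Letting $t\uparrow1$ gives $\ell\le\widetilde F$. Hence $\partial_\eps F(a)=\partial_\eps\widetilde F(a)$. The sets $S_\lambda$ do not change when $f,h$ are replaced by $f^{**},h^{**}$, so Theorem \ref{th:classical} ii) yields $\partial_\eps F(a)=\cl S_\eps$.

We now compute $V_F$. Adding the identities \eqref{eq:biconj} for $f$ and $h$ gives
\[
\sup\{\ci x-a,x^*\cd-\lambda:\lambda\ge0,\ x^*\in S_\lambda\}=\widetilde F(x)-F(a).
\]
Let $A_m=V_f\cup V_h\cup G_m$. A point $x$ belongs to $\Sigma(A_m)$ if and only if $x\in E_f\cap E_h$ and every term in this supremum is less than $m$. Since $F=\widetilde F+\delta_{E_f\cap E_h}$, we obtain
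\[
\{x:F(x)<F(a)+m\}\subseteq\Sigma(A_m)\subseteq\{x:F(x)\le F(a)+m\}.
\]
Therefore $a\in\Sigma(A_m)$ and $\dom F=\bigcup_m\Sigma(A_m)$. By Lemma \ref{lem:farkas},
\[
V_F=\bigcap_{m\ge1}V(\Sigma(A_m))=\bigcap_{m\ge1}\eco A_m=Z,
\]
and \eqref{eq:product} completes the proof.
\end{proof}

The sets $G_m$ cannot be dropped, even for lsc functions on the plane.

\begin{example}\label{ex:phi}
Consider the convex lsc function
\[
\varphi(\xi,\tau)=\begin{cases}\xi^2/\tau,&\text{if }\tau>0,\\0,&\text{if }(\xi,\tau)=(0,0),\\+\infty,&\text{otherwise.}\end{cases}
\]
Let $f=\varphi$, $h=\delta_{\{1\}\times\R}$ and $a=(1,1)$. Since $\tau>0$ on $\dom(f+h)$, the pair $((0,-1),0)$ belongs to $V_{f+h}$. By \eqref{eq:segment}, applied to $(0,0)$ and $(2,0)$, we have $(1,0)\in E_f\cap E_h$. Hence that pair lies outside the e-convex set $V(E_f\cap E_h)$, which contains both $\eco(V_f\cup V_h)$ and $\eco(V_f+V_h)$.
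\end{example}

Theorems \ref{th:main} and \ref{th:sum}, together with Remark \ref{rem:positive}, give the general form of our formula.

\begin{corollary}\label{cor:three}
Let $f,g,h$ be proper e-convex functions which are finite at $a$. Then, for all $\eps\ge0$,
\[
\partial_{c,\eps}\bigl((f+h)-g\bigr)(a)=\Bigl\{x^*:(x^*,0,0)\in\bigcap_{\lambda>0}\bigl\{\bigl((\cl S_{\eps+\lambda})\times Z\bigr)\sd\partial_{c,\lambda}g(a)\bigr\}\Bigr\}\times Z.
\]
\end{corollary}

We turn to the $\eps$-directional derivative
\[
f'_\eps(a,u):=\inf_{t>0}\frac{f(a+tu)-f(a)+\eps}{t}.
\]
For a proper convex lsc function, $a\in\dom f$ and $\eps>0$, it is the support function of $\partial_\eps f(a)$; see \cite[Th.~2.4.11]{Z2002}. Let $\mathcal N(D,a)=\{u^*:\ci x-a,u^*\cd\le0\text{ for all }x\in D\}$. The inequality $\ge$ in the next result is \cite[Cor.~4.5]{FV}, where conditions for equality were left open. Even convexity alone is enough.

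\begin{proposition}\label{prop:derivative}
Let $f$ be proper and e-convex, $a\in\dom f$ and $\eps>0$. Then, for all $u\in X$,
\[
f'_\eps(a,u)=\sup\bigl\{c(u,w):w\in\partial_{c,\eps}f(a)\cap\bigl(X^*\times\mathcal N(\dom f,a)\times(0,+\infty)\bigr)\bigr\}.
\]
\end{proposition}

\begin{proof}
Clearly $f'_\eps(a,u)\ge(f^{**})'_\eps(a,u)$. If $a+tu\in\dom f^{**}$ and $0<s<t$, Lemma \ref{lem:structure} iii) gives
\[
f'_\eps(a,u)\le\frac{f(a+su)-f(a)+\eps}{s}\le\frac{f^{**}(a+tu)-f(a)}{t}+\frac{\eps}{s}.
\]
Letting $s\uparrow t$ and taking the infimum over $t$ proves the opposite inequality. Hence
\[
f'_\eps(a,u)=\sup\{\ci u,x^*\cd:x^*\in\partial_\eps f(a)\}.
\]
The choices $w=(x^*,0,1)$ now give $\le$ in the statement. For $\ge$ we may assume that $a+tu\in\dom f$ for some $t>0$. Then every admissible $w=(x^*,u^*,\alpha)$ satisfies $\ci u,u^*\cd\le0<\alpha$, and so $c(u,w)=\ci u,x^*\cd\le f'_\eps(a,u)$.
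\end{proof}

\section{Global optimality via $c$-subdifferentials}\label{sec:5}

A point $a\in C\cap\dom f$ is an \emph{$\eps$-minimizer} of $f-g$ on $C$ if $(f-g)(a)-\eps\le(f-g)(x)$ for all $x\in C$. We omit $C$ when $C=X$. The necessity part of the next result is \cite[Cor.~5.5, Cor.~5.7]{FV}.

\begin{corollary}\label{cor:global}
Let $f,g$ be proper with $g$ e-convex, and let $\eps\ge0$. A point $a\in\dom f$ is an $\eps$-minimizer of $f-g$ if and only if
\begin{equation}\label{eq:global}
\partial_{c,\lambda}g(a)\subseteq\partial_{c,\eps+\lambda}f(a),\quad\text{for all }\lambda\ge0.
\end{equation}
\end{corollary}

\begin{proof}
If $a\notin\dom g$, then $(f-g)(a)=-\infty$ and $\partial_{c,\lambda}g(a)=\emptyset$, so both properties hold. Otherwise, $a$ is an $\eps$-minimizer if and only if $0\in\partial_\eps(f-g)(a)$. By \eqref{eq:slice} this means $(0,0,0)\in R_\eps(a)$, which is \eqref{eq:global}.
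\end{proof}

By Theorem \ref{th:main} iii), the class of functions $g$ in this corollary cannot be enlarged. The corollary disagrees with \cite[Ex.~5.6]{FV}, so we revisit that example.

\begin{example}
On $\R^2$, let $f(x,y)=x\ln(x/y)$ for $0<y\le x\le1$, $f(0,0)=0$, and $f=+\infty$ elsewhere. Let $g$ be the indicator function of $\{(x,y):x+y<2\}$. The origin is not an $\eps$-minimizer for any $\eps$, because $(f-g)(1,1)=-\infty$.

It is asserted in \cite{FV} that \eqref{eq:global} holds at the origin. The argument there correctly verifies \eqref{eq:HU}, but it also uses $\dom f\subseteq\dom g$, which fails at $(1,1)$. In fact, the vector $((0,0),(1,1),2)$ belongs to $\partial_{c,\lambda}g(0,0)$ for every $\lambda\ge0$. It belongs to no set $\partial_{c,\mu}f(0,0)$, since the point $(1,1)\in\dom f$ violates $x+y<2$. Thus \eqref{eq:global} does detect that the origin is not optimal.
\end{example}

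Constrained problems can be treated without a constraint qualification.

\begin{corollary}\label{cor:constrained}
Let $f,g$ be proper e-convex functions, $C$ an e-convex set, $a\in C\cap\dom f\cap\dom g$ and $\eps\ge0$. Define $S_\lambda$ and $Z$ by \eqref{eq:S} and \eqref{eq:Z} with $h=\delta_C$. Then $a$ is an $\eps$-minimizer of $f-g$ on $C$ if and only if
\begin{equation}\label{eq:constrained}
\partial_{c,\lambda}g(a)\subseteq(\cl S_{\eps+\lambda})\times Z,\quad\text{for all }\lambda>0.
\end{equation}
In particular, $a$ is a local minimizer of $f-g$ if and only if \eqref{eq:constrained} holds with $\eps=0$ for some open convex neighbourhood $C$ of $a$.
\end{corollary}

\begin{proof}
The point $a$ is an $\eps$-minimizer on $C$ if and only if $(0,0,1)\in\partial_{c,\eps}((f+\delta_C)-g)(a)$. Apply Corollary \ref{cor:three}, noting that $(0,1)\in Z$. The last assertion holds because open convex sets are e-convex.
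\end{proof}

\section{Local optimality via $c$-subdifferentials}\label{sec:6}

Corollary \ref{cor:constrained} characterizes local minimizers in every locally convex space, at the cost of taking hulls. The criterion of Bomze and Lemar\'echal \cite[Th.~4.3]{BL2010}, for convex lsc functions on $\R^n$, only adds balls to the approximate subdifferentials of $f$. A $c$-subdifferential version of it was proposed as a problem at the end of \cite[Sect.~5]{FV}. We now determine when the direct version is valid.

In this section $X$ is a Banach space, local minimality refers to the norm topology, and $B(a,r)$ is the closed ball. We call $(f,g,a)$ an \emph{admissible triple} if $f$ is proper and convex, $g$ is proper and e-convex, and $a\in\dom f\cap\dom g$. For $r>0$ and $\mu\ge0$, put
\[
T_r:=\{(q^*,\tau)\in X^*\times\R:\ci a,q^*\cd+r\|q^*\|\le\tau\},\qquad L_r(\mu):=\{p^*\in X^*:r\|p^*\|\le\mu\}\times T_r.
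\]
Thus $L_r(\mu)$ is the closure of $\partial_{c,\mu}\delta_{B(a,r)}(a)$. The condition to be studied is
\begin{equation}\label{eq:BL}
\partial_{c,\lambda}g(a)\subseteq\bigcup_{\sigma\in[0,\lambda]}\bigl(\partial_{c,\sigma}f(a)+L_r(\lambda-\sigma)\bigr),\quad\text{for all }\lambda\ge0.\tag{BL$_r$}
\end{equation}
By \eqref{eq:product} and Theorem \ref{th:classical} i), an admissible triple satisfies \eqref{eq:BL} if and only if
\begin{align}
\partial_\lambda g(a)&\subseteq\partial_\lambda(f+\delta_{B(a,r)})(a),\quad\text{for all }\lambda\ge0,\label{eq:BL1}\\
V_g&\subseteq V_f+T_r.\label{eq:BL2}
\end{align}
The next lemma describes the right-hand side of \eqref{eq:BL2}.

\begin{lemma}\label{lem:ball}
Let $D\subseteq X$ be convex, $a\in D$, $r>0$ and $(v^*,\beta)\notin V(D)$.
\begin{enumerate}
\item[i)] If $\sup_{x\in D\cap B(a,r)}\ci x,v^*\cd<\beta$, then $(v^*,\beta)\in V(D)+T_r$.
\item[ii)] If $(v^*,\beta)\in V(D)+T_r$, then $\sup_{x\in D\cap B(a,r')}\ci x,v^*\cd<\beta$ for all $r'\in(0,r)$.
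\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $M$ be the supremum and $\mu=M-\ci a,v^*\cd\ge0$. Then $v^*\in\partial_\mu(\delta_D+\delta_{B(a,r)})(a)$. By Theorem \ref{th:classical} i), we can write $v^*=u^*+q^*$ with $u^*\in\partial_\sigma\delta_D(a)$ and $r\|q^*\|\le\mu-\sigma$, for some $\sigma\in[0,\mu]$. Set $\tau=\ci a,q^*\cd+\mu-\sigma$. Then $(q^*,\tau)\in T_r$ and, for $x\in D$,
\[
\ci x,u^*\cd\le\ci a,u^*\cd+\sigma=M-\tau<\beta-\tau.
\]
So $(u^*,\beta-\tau)\in V(D)$.

ii) Write $(v^*,\beta)=(u^*,\alpha)+(q^*,\tau)$ with $(u^*,\alpha)\in V(D)$ and $(q^*,\tau)\in T_r$. If $q^*=0$, then $\tau\ge0$ and $(v^*,\beta)\in V(D)$, which is excluded. Hence $q^*\neq0$, and the claim follows from
\[
\ci x,v^*\cd<\alpha+\ci a,q^*\cd+r'\|q^*\|\le\beta-(r-r')\|q^*\|,\quad x\in D\cap B(a,r').\qedhere
\]
\end{proof}

We say that a class of admissible triples has the \emph{local property} if, whenever $(f,g,a)$ is in the class and $a$ is a local minimizer of $f-g$, condition \eqref{eq:BL} holds for some $r>0$.

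\begin{theorem}\label{th:local}
Let $X$ be a Banach space. Then:
\begin{enumerate}
\item[i)] If an admissible triple satisfies \eqref{eq:BL}, then $a$ minimizes $f-g$ on $B(a,r)$.
\item[ii)] The class of admissible triples with $\dom f$ e-convex has the local property if and only if $X$ is reflexive.
\item[iii)] The class of all admissible triples has the local property if and only if $\dim X\le2$.
\end{enumerate}
When the local property fails in ii) or iii), it already fails for convex lsc functions $f$ and $g$.
\end{theorem}

\begin{proof}
Write $D=\dom f$. Since $V_f+T_r\subseteq V(D\cap B(a,r))$, conditions \eqref{eq:BL1} and \eqref{eq:BL2} give \eqref{eq:global} with $\eps=0$ for the functions $f+\delta_{B(a,r)}$ and $g$. This proves i).

\smallskip
\emph{The ``if'' parts of ii) and iii).} Let $a$ minimize $f-g$ on $B(a,\rho)$. By Corollary \ref{cor:global}, \eqref{eq:BL1} holds for all $r\in(0,\rho]$, and
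\begin{equation}\label{eq:rho}
V_g\subseteq V(D\cap B(a,\rho)).
\end{equation}
Suppose that \eqref{eq:BL2} fails for some $r<\rho$, and take $(v^*,\beta)\in V_g\setminus(V_f+T_r)$. As $(0,0)\in T_r$, this pair is not in $V_f$. In both cases under consideration $X$ is reflexive, so $(\cl D)\cap B(a,r)$ is weakly compact. Using Lemma \ref{lem:ball} i), we obtain points
\begin{equation}\label{eq:yz}
z\in D,\qquad y\in(\cl D)\cap B(a,r),\qquad\text{with }\ci z,v^*\cd\ge\beta\text{ and }\ci y,v^*\cd\ge\beta.
\end{equation}
If $D$ is e-convex, \eqref{eq:segment} shows that $(1-t)z+ty\in D\cap B(a,\rho)$ for $t<1$ close to $1$. This contradicts \eqref{eq:rho}. So in case ii), condition \eqref{eq:BL} holds for every $r<\rho$.

Now let $\dim X\le2$, and suppose that \eqref{eq:BL2} fails for every $r_k=\rho/(k+1)$, $k\ge1$. Let $(v_k^*,\beta_k)$, $z_k$ and $y_k$ be the corresponding data in \eqref{eq:yz}. The compact convex set $K=(\cl D)\cap B(a,\rho)$ is the closure of $D\cap B(a,\rho)$, because $D$ is convex and contains the centre of the ball. By \eqref{eq:rho}, $v_k^*\le\beta_k$ on $K$ and $z_k\notin B(a,\rho)$. Therefore $[y_k,z_k]\cap B(a,\rho)$ is a segment of length at least $\rho/2$, contained in $K$ and in its supporting hyperplane $H_k=\{x:\ci x,v_k^*\cd=\beta_k\}$.

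This is impossible in dimension one. In dimension two, $a\notin H_k$ and $\dist(a,H_k)\le r_k\to0$, so infinitely many of the lines $H_k$ are distinct. The boundary of the planar convex body $K$ then contains infinitely many nonoverlapping segments of length at least $\rho/2$. This contradicts the finiteness of its perimeter.

\smallskip
\emph{The ``only if'' parts: a common construction.} Let $\dim X\ge3$. Write $X$ as a topological direct sum $\R^3\oplus Y$, with points $x=(\xi_1,\xi_2,\xi_3,y)$, and take $a=0$. For $k\ge1$, set $s_k=2^{-k}$ and
\[
\ci x,v_k^*\cd:=\frac{2s_k\xi_1-\xi_2}{s_k^2},\qquad\ell_k(x):=1-\ci x,v_k^*\cd=\frac{(\xi_1-s_k)^2+\xi_2-\xi_1^2}{s_k^2}.
\]
If $(\xi_1,\xi_2)=(s_k,(1+\eta)s_k^2)$ with $\eta\ge0$, then
\begin{equation}\label{eq:ell}
\ell_k(x)=\eta\qquad\text{and}\qquad\ell_j(x)\ge\tfrac14\quad\text{for all }j\ne k.
\end{equation}
We will construct proper convex lsc functions $f$ whose domain $D$ contains $0$ and satisfies:
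\begin{enumerate}
\item[(a)] $\ell_k(x)>0$ for all $k$ and all $x\in D$ with $\xi_3\ne1$;
\item[(b)] $(s_k,s_k^2,1,0)\in D$ for all $k$;
\item[(c)] for each $r'>0$ there is $k$ with $\inf\{\ell_k(x):x\in D\cap B(0,r')\}\le0$.
\end{enumerate}
Given such an $f$, let $g=f+\delta_{\{\xi_3\le1/2\}}$, which is proper, convex and lsc. Near $0$ the function $f-g$ takes only the values $0$ and $+\infty$, so $0$ is a local minimizer. By (a) and (b), $(v_k^*,1)\in V_g\setminus V_f$ for all $k$. By (c) with $r'=r/2$ and Lemma \ref{lem:ball} ii), \eqref{eq:BL2} fails for every $r>0$.

\smallskip
\emph{The function for iii).} With $\varphi$ as in Example \ref{ex:phi}, let
\[
f(x):=\sup_{k\ge1}\varphi(1-\xi_3,\ell_k(x)).
\]
This function is nonnegative, convex and lsc, and $f(0)=1$. Property (a) follows from the definition of $\varphi$, and $f$ vanishes at the points in (b) by \eqref{eq:ell}. For $0<\eta\le1$, at the point $(s_k,(1+\eta)s_k^2,0,0)$ we have $f\le\max\{4,1/\eta\}$ and $\ell_k=\eta$. These points tend to $0$ as $k\to\infty$, uniformly in $\eta$. This proves (c).

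\smallskip
\emph{The function for ii).} If $X$ is not reflexive, neither is $Y$. By \v{S}mulian's theorem (see \cite[Sect.~1.13]{M1998}), the closed unit ball of a nonreflexive Banach space contains a decreasing sequence of nonempty closed convex sets with empty intersection. Let $(C_n)_{n\ge1}$ be such a sequence in $Y$, and choose $w_n\in C_n$.

Give $Y\times\R$ the norm $\|y\|+|\mu|$. The convex cones $P_n=\{(\mu w,\mu):\mu\ge0,\ w\in C_n\}$ are closed, because each $C_n$ is closed and bounded, and their intersection is $\{(0,0)\}$. Hence
\[
\Phi:=\sum_{n\ge1}2^{-n}\dist(\cdot,P_n)
\]
is a continuous sublinear function, positive except at the origin, with
\[
\Phi(y,\mu)\le\|y\|+|\mu|\qquad\text{and}\qquad\Phi(w_n,1)\le2\sum_{i>n}2^{-i}=2^{1-n}.
\]
Let $f=\delta_D$, where
\[
D:=\{x\in X:\Phi(y,s_j(1-\xi_3))\le4\ell_j(x)\text{ for all }j\ge1\}.
\]
The set $D$ is closed and convex, hence e-convex, and it contains $0$. Property (a) follows from the positivity of $\Phi$, and (b) from \eqref{eq:ell}. For (c), consider
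\[
x_{k,n}:=(s_k,(1+2^{-n})s_k^2,0,s_kw_n).
\]
For $j\ne k$ we have $\Phi(s_kw_n,s_j)\le s_k+s_j\le1\le4\ell_j(x_{k,n})$. For $j=k$ we have $\Phi(s_kw_n,s_k)\le s_k2^{1-n}\le2^{-n}=\ell_k(x_{k,n})$. Thus $x_{k,n}\in D$. Finally, $x_{k,n}\to0$ as $k\to\infty$, uniformly in $n$, and $\inf_n\ell_k(x_{k,n})=0$. This proves (c).
\end{proof}

\section{Conclusions and future research}\label{sec:7}

We have obtained an exact formula for the $\eps$-$c$-subdifferential of $f-g$, and shown that the e-convex functions form the largest class of functions $g$ for which it holds. As a consequence, Hiriart-Urruty's criterion remains necessary and sufficient for this class once it is written with $c$-subdifferentials. For e-convex $f$, the formula and the criterion extend to e-convex constraint sets without a qualification condition, and the $\eps$-directional derivative is recovered from the $\eps$-$c$-subdifferential.

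For local optimality, the criterion with hulls is valid in every locally convex space, whereas the necessity of \eqref{eq:BL} depends on the space and on $\dom f$. Two problems remain. One is to describe the individual convex functions $f$ for which \eqref{eq:BL} is necessary for all e-convex $g$. The other is to express the set $Z$ through the constraint functions when the feasible set is given by an infinite system of e-convex inequalities.

\begin{thebibliography}{99}

\bibitem{BL2010} I.M. Bomze, C. Lemar\'echal, Necessary conditions for local optimality in difference-of-convex programming, J. Convex Anal. 17 (2010), 673--680.

\bibitem{CLP2022} R. Correa, M.A. L\'opez, P. P\'erez-Aros, Optimality conditions in DC constrained mathematical programming problems, arXiv:2207.14059.

\bibitem{DML2002} A. Daniilidis, J.E. Mart\'inez-Legaz, Characterizations of evenly convex sets and evenly quasiconvex functions, J. Math. Anal. Appl. 273 (2002), 58--66.

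\bibitem{D2020} M.V. Dolgopolik, New global optimality conditions for nonsmooth DC optimization problems, arXiv:1808.03590.

\bibitem{FGV2021} M.D. Fajardo, S.-M. Grad, J. Vidal, New duality results for evenly convex optimization problems, Optimization 70 (2021), 1837--1858.

\bibitem{FVR2012} M.D. Fajardo, J. Vicente-P\'erez, M.M.L. Rodr\'iguez, Infimal convolution, $c$-subdifferentiability, and Fenchel duality in evenly convex optimization, TOP 20 (2012), 375--396.

\bibitem{FV} M.D. Fajardo, J. Vidal, On subdifferentials via a generalized conjugation scheme: an application to DC problems and optimality conditions, arXiv:2501.08064. Statement numbers refer to the arXiv version.

\bibitem{FVdual} M.D. Fajardo, J. Vidal, On Fenchel $c$-conjugate dual problems for DC optimization: characterizing weak, strong and stable strong duality, arXiv:2501.08061.

\bibitem{F1952} W. Fenchel, A remark on convex sets and polarity, Comm. S\'em. Math. Univ. Lund, Tome Suppl\'ementaire (1952), 82--89.

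\bibitem{FML1998} F. Flores-Baz\'an, J.E. Mart\'inez-Legaz, Simplified global optimality conditions in generalized conjugation theory, in: Generalized Convexity, Generalized Monotonicity: Recent Results, Kluwer, 1998, 305--329.

\bibitem{GR2006} M.A. Goberna, M.M.L. Rodr\'iguez, Analyzing linear systems containing strict inequalities via evenly convex hulls, European J. Oper. Res. 169 (2006), 1079--1095.

\bibitem{HU1986} J.-B. Hiriart-Urruty, A general formula on the conjugate of the difference of functions, Canad. Math. Bull. 29 (1986), 482--485.

\bibitem{HU1989} J.-B. Hiriart-Urruty, From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality, in: Nonsmooth Optimization and Related Topics, Plenum, 1989, 219--239.

\bibitem{HUP1993} J.-B. Hiriart-Urruty, R.R. Phelps, Subdifferential calculus using $\eps$-subdifferentials, J. Funct. Anal. 118 (1993), 154--166.

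\bibitem{MLS1992} J.E. Mart\'inez-Legaz, A. Seeger, A formula on the approximate subdifferential of the difference of convex functions, Bull. Austral. Math. Soc. 45 (1992), 37--41.

\bibitem{MLVP2011} J.E. Mart\'inez-Legaz, J. Vicente-P\'erez, The e-support function of an e-convex set and conjugacy for e-convex functions, J. Math. Anal. Appl. 376 (2011), 602--612.

\bibitem{M1998} R.E. Megginson, An Introduction to Banach Space Theory, Springer, 1998.

\bibitem{OLP2025} K. Oikonomidis, E. Laude, P. Patrinos, Forward-backward splitting under the light of generalized convexity, arXiv:2503.18098.

\bibitem{RVP2011} M.M.L. Rodr\'iguez, J. Vicente-P\'erez, On evenly convex functions, J. Convex Anal. 18 (2011), 721--736.

\bibitem{Z2002} C. Z\u{a}linescu, Convex Analysis in General Vector Spaces, World Scientific, 2002.

\end{thebibliography}

\end{document}
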